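\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{defi}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\mm}{m_{\min}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{An arctangent law for the resolution limits of positive sources,\\ uniform in the noise and valid in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The computational resolution limits are the smallest separations at which $n$ point sources can always be counted, or located, from noisy Fourier data. For positive sources on a line, Liu, He and Ammari determined them within factors of about $23$ and $27$. In higher dimensions the gap between the known bounds grows with $n$. In this work we determine both limits within a factor that tends to one as $n\to\infty$. Let $\Omega$ be the cutoff frequency and $\sigma/\mm$ the noise-to-signal ratio. We prove that the limit for number detection is
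\[
(1+o(1))\,\frac8\Omega\arctan\rho,\qquad \rho=\Big(\frac{\sigma}{\mm}\Big)^{\frac1{2n-2}},
\]
and that the limit for location recovery is given by the same formula with the exponent $\frac1{2n-1}$. The formula holds in every fixed dimension, uniformly for $0<\rho\le\rho_0<1$. In dimension one all constants are explicit, and the relative error is $O(\frac{\log n}{n})$ as soon as $\sigma/\mm\le(30n)^{-5}$. The lower bounds use positive sources, while the upper bounds allow complex amplitudes. Thus neither positivity nor the dimension changes the leading term of the resolution limit.
\end{abstract}

\section{Introduction}
Super-resolution aims to separate point sources that lie closer together than the classical diffraction limit. How close they may lie depends on the noise and on the number of sources, and in most imaging problems the intensities are also known to be positive. This paper computes the resulting threshold to leading order.

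We use the model of \cite{LHA}. Let $\mu=\sum_{j=1}^na_j\delta_{y_j}$, where $n\ge2$, $y_j\in\R^k$ and $a_j\neq0$. We call $\mu$ positive if all $a_j>0$. With $|\cdot|$ the Euclidean norm, put
\[
\mm=\min_j|a_j|,\qquad d_{\min}=\min_{p\ne j}|y_p-y_j|.
\]
The data are
\begin{equation}\label{model}
\mathbf Y(\omega)=\F[\mu](\omega)+\mathbf W(\omega)=\sum_{j=1}^na_je^{iy_j\cdot\omega}+\mathbf W(\omega),\qquad|\mathbf W(\omega)|<\sigma,\quad|\omega|\le\Omega .
\end{equation}
We write $\|f\|_\infty=\sup_{|\omega|\le\Omega}|f(\omega)|$ and
\[
\rho_{num}=\Big(\frac\sigma\mm\Big)^{\frac1{2n-2}},\qquad \rho_{supp}=\Big(\frac\sigma\mm\Big)^{\frac1{2n-1}}.
\]

\subsection{Literature review}
\textbf{Resolution limits on a line.} The study of noise amplification for many sources goes back to Donoho \cite{Donoho}. Sharp powers of the super-resolution factor were found in \cite{LiLiao,BGY}, among other works. Liu and Zhang \cite{LZ1} introduced the computational resolution limits. For positive sources, Liu, He and Ammari \cite{LHA} proved
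\begin{equation}\label{old}
\frac{2e^{-1}}\Omega\rho_{num}<\D^+_{num}\le\frac{2e\pi}\Omega\rho_{num},\qquad
\frac{2e^{-1}}\Omega\rho_{supp}<\D^+_{supp}\le\frac{2.36e\pi}\Omega\rho_{supp},
\end{equation}
with upper bounds taken from \cite{LA1}. For $n=2$ and $\sigma\le\mm/2$, the limit for number detection is exactly $\frac4\Omega\arcsin\rho_{num}$ \cite{LA1,LHA}. See \cite{HLW} for further results on two sources.

\medskip\noindent\textbf{Higher dimensions.} The first upper bounds \cite{LZ2} have a constant that grows like a power of $n$. Linear growth was obtained in the plane in \cite{LA2}. Recently Huang, Li and Liu \cite{HLL} obtained the constant $4\sqrt2\pi n(3/\sqrt5)^k$ for number detection, with frequencies in a cube and $\ell^1$ separation; the lower bound recorded there has the constant $2$. It was conjectured in \cite{LHA} that the constants can be taken independent of $n$, and the same expectation is expressed in \cite{HLL}.

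\medskip\noindent\textbf{Conditioning of Fourier matrices.} For equispaced nodes, the exponential rate behind our formula appears in Slepian's analysis of the prolate matrix \cite{Slepian}. Related rates for Fourier submatrices are studied in \cite{Barnett,SU}. For general clustered nodes, lower bounds on the smallest singular value were obtained by band-limited interpolation in \cite{LiLiao,KN} and by Tur\'an's inequality in \cite{BG}. We use both of these devices.

\subsection{Main contribution}
We replace \eqref{old} by the asymptotic equalities
\begin{equation}\label{law}
\D^+_{k,num}=(1+o(1))\frac8\Omega\arctan\rho_{num},\qquad
\D^+_{k,supp}=(1+o(1))\frac8\Omega\arctan\rho_{supp}\qquad(n\to\infty),
\end{equation}
and prove them in every fixed dimension $k$. The error is uniform over $0<\rho\le\rho_0$ for any $\rho_0<1$. So one formula covers the whole passage from vanishing separation to separations near $2\pi/\Omega$, and the true limit is not a power of the noise. In this range of noise, \eqref{law} confirms the conjecture of \cite{LHA} and shows that the best constant tends to $8$ in each dimension. No assumption confines the sources to a bounded region.

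The proof has three parts. For the lower bounds we place one weak source among strong ones. Slightly moving a strong source creates a dipole of either sign without violating positivity, so the problem becomes linear and can be handled by duality. For the upper bounds on a line we construct an explicit subharmonic weight adapted to the sources. In higher dimensions we average such weights over all directions along a minimal spanning tree. A small random family of hyperplanes then removes the neighbours that are not collinear, and a pairing argument makes the estimate uniform at low noise.

Several tools are borrowed. The measure-preserving change of variable in Lemma \ref{pot} is the one behind the Boole and Stein--Weiss identities \cite{SW}. Trading part of the Riesz mass of a weight for point masses, and then applying an $L^2$ existence theorem, follows Berndtsson and Ortega-Cerd\`a \cite{BO}. The average over directions is Crofton's formula, and the random hyperplanes are analysed by the energy argument of projection theory (see \cite{Mattila}). Lemma \ref{pencil} is a matrix pencil argument \cite{HS}.

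\subsection{Organization of the paper}
Sections \ref{s1} and \ref{sk} state the results in one and in several dimensions. Section \ref{sp} draws the consequence for positivity, and Section \ref{sc} lists what remains open. The proofs are in Sections \ref{p1} and \ref{pk}. Appendix \ref{app} contains two lemmas from potential theory.

\section{Resolution limits in one-dimensional space}\label{s1}
We give the definitions for all $k$ at once and omit the index $k$ when $k=1$. The parameters $n,\Omega,\sigma,\mm$ are fixed.

\begin{defi}
A discrete measure $\hat\mu=\sum_l\hat a_l\delta_{\hat y_l}$ is $\sigma$-admissible for $\mathbf Y$ if $\|\F[\hat\mu]-\mathbf Y\|_\infty<\sigma$.
\end{defi}

\begin{defi}
The limit $\D^+_{k,num}$ is the infimum of the numbers $d>0$ such that, for every positive $\mu$ with $d_{\min}\ge d$ and every $\mathbf Y$ as in \eqref{model}, each positive $\sigma$-admissible measure has at least $n$ supports.

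The limit $\D^+_{k,supp}$ is defined in the same way, with the requirement that each positive $\sigma$-admissible measure with $n$ supports satisfy $|\hat y_j-y_j|<d_{\min}/2$ for all $j$, after relabelling.

If $\mu$ and $\hat\mu$ may have complex amplitudes, the limits are denoted by $\D_{k,num}$ and $\D_{k,supp}$.
\end{defi}

These are the notions of \cite{LHA} without the restriction $|y_j|<\frac{(n-1)\pi}{2\Omega}$. Remark \ref{conf} treats the restricted version. We begin with number detection.

\begin{thm}\label{numup}
Let $k=1$ and $(30n)^3\sigma\le\mm$, and allow complex amplitudes. If
\[
d_{\min}\ge\frac8\Omega\arctan\bigg[\Big((30n)^3\frac\sigma\mm\Big)^{\frac1{2n-2}}\bigg],
\]
then every $\sigma$-admissible measure has at least $n$ supports.
\end{thm}

Positive sources already show that this condition is nearly necessary.

\begin{thm}\label{numlow}
Let $0<\sigma\le\mm$ and
\[
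0<d\le\frac8\Omega\arctan\bigg[\Big(\frac1{55(n+1)^2}\frac\sigma\mm\Big)^{\frac1{2n-2}}\bigg].
\]
There are a positive measure $\mu$ on the $n$ points $(j-\frac{n+1}2)d$, $1\le j\le n$, with smallest amplitude $\mm$, and a positive measure $\hat\mu$ with $n-1$ supports, such that $\|\F[\hat\mu]-\F[\mu]\|_\infty<\sigma$.
\end{thm}

The next two theorems concern location recovery.

\begin{thm}\label{suppup}
Let $k=1$ and allow complex amplitudes. Suppose that $d\le\min(d_{\min},2\pi/\Omega)$ and
\[
d\ge\frac8\Omega\arctan\bigg[\Big((30n)^5\frac\sigma\mm\Big)^{\frac1{2n-1}}\bigg].
\]
Then every $\sigma$-admissible measure with $n$ supports satisfies, after relabelling,
\[
|\hat y_j-y_j|\le\frac d6\,(30n)^5\cot\Big(\frac{d\Omega}8\Big)^{2n-1}\frac\sigma\mm\le\frac d6,\qquad1\le j\le n.
\]
\end{thm}

\begin{thm}\label{supplow}
Let $0<\sigma\le\mm$ and
\[
0<d\le\frac8\Omega\arctan\bigg[\Big(\frac1{82(n+1)}\frac\sigma\mm\Big)^{\frac1{2n-1}}\bigg].
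\]
There are a positive measure $\mu$ on the points $(j-\frac{n+1}2)d$, with smallest amplitude $\mm$, and a positive measure $\hat\mu$ with $n$ supports, such that $\|\F[\hat\mu]-\F[\mu]\|_\infty<\sigma$ and one support of $\hat\mu$ is the midpoint of two adjacent supports of $\mu$.
\end{thm}

By concavity, $\arctan(t\rho)/\arctan\rho$ lies between $1$ and $t$ for every $t>0$. The four theorems therefore give the following.

\begin{cor}\label{cor1}
If $\sigma/\mm\le(30n)^{-5}$, then, with absolute implied constants,
\[
\D^+_{num}=\Big(1+O\Big(\frac{\log n}n\Big)\Big)\frac8\Omega\arctan\rho_{num},\qquad
\D^+_{supp}=\Big(1+O\Big(\frac{\log n}n\Big)\Big)\frac8\Omega\arctan\rho_{supp}.
\]
\end{cor}

\begin{remark}\label{conf}
In \cite{LHA} the sources lie in $|y|<\frac{(n-1)\pi}{2\Omega}$, which forces $d_{\min}<\pi/\Omega$. Our upper bounds persist under this restriction. The measures constructed for Theorems \ref{numlow} and \ref{supplow} satisfy it whenever $d<\pi/\Omega$. Hence the restricted limits equal $(1+O(\frac{\log n}n))\,\Omega^{-1}\min(\pi,8\arctan\rho)$, with $\rho=\rho_{num}$ or $\rho_{supp}$, for all $0<\sigma\le\mm$.
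\end{remark}

\begin{remark}
Our lower bounds improve those in \eqref{old} for all $n\ge3$. Our upper bounds improve those in \eqref{old} for $n\ge13$ (number) and $n\ge18$ (location). The polynomial factors have not been optimized.
\end{remark}

\section{Resolution limits in multi-dimensional spaces}\label{sk}
Placing the measures of Theorems \ref{numlow} and \ref{supplow} on a coordinate axis shows that both theorems hold in $\R^k$. The following theorem says that, for large $n$, no configuration is appreciably harder than these collinear ones.

\begin{thm}\label{high}
For $k\ge2$ and $\eta>0$ there is $n_0(k,\eta)$ such that the following holds for $n\ge n_0$, for all $\sigma>0$ and for complex amplitudes. Let $0<d\le\min(d_{\min},2\pi/\Omega)$.
\begin{enumerate}
\item[(i)] If $d\ge\frac8\Omega\arctan((1+\eta)\rho_{num})$, every $\sigma$-admissible measure has at least $n$ supports.
\item[(ii)] If $d\ge\frac8\Omega\arctan((1+\eta)\rho_{supp})$, every $\sigma$-admissible measure with $n$ supports satisfies $|\hat y_j-y_j|<d/2$ for all $j$, after relabelling.
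\end{enumerate}
\end{thm}

\begin{cor}\label{cork}
Fix $k\ge1$ and $\rho_0<1$. Each equality in \eqref{law} holds uniformly over the noise levels for which the corresponding $\rho$ lies in $(0,\rho_0]$.
\end{cor}

For sources restricted to the ball of radius $\frac{(n-1)\pi}{2\Omega}$, the upper bounds are unchanged and the lower bounds apply when $\rho\le\tan\frac\pi8$.

\section{How much can positivity help?}\label{sp}
It was shown in \cite{LHA} that positivity does not improve the order of the resolution limits. A gain by a constant factor remained possible. Our upper bounds hold for complex amplitudes, and our lower bounds for positive ones. In the ranges of Corollaries \ref{cor1} and \ref{cork} we therefore have
\[
1\le\frac{\D_{k,num}}{\D^+_{k,num}}\le1+o(1),\qquad1\le\frac{\D_{k,supp}}{\D^+_{k,supp}}\le1+o(1),
\]
where $o(1)=O(\frac{\log n}n)$ for $k=1$. For many sources, positivity does not even gain a constant factor in the worst case.

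\section{Conclusions and future works}\label{sc}
We have found the leading term of both computational resolution limits for many positive sources. Three questions remain open. We do not have exact values for a fixed $n\ge3$. For $k\ge2$ we give no rate of convergence and no estimate of $n_0(k,\eta)$. Finally, for $k\ge2$ Corollary \ref{cork} does not cover noise that is subexponential in $n$, for which $\rho\to1$.

\section{Proofs of results in Section \ref{s1}}\label{p1}
Let $\A_\tau$ be the space of functions $g(x)=\int_{|t|\le\tau}e^{it\cdot x}d\nu(t)$ on $\R^k$, where $\nu$ is a complex measure, and let $\|g\|$ be the total variation of $\nu$. Then $\A_\tau\A_{\tau'}\subset\A_{\tau+\tau'}$ and $\|gh\|\le\|g\|\|h\|$. If $\hat\mu$ is $\sigma$-admissible, then
\begin{equation}\label{test}
\Big|\int g\,d(\hat\mu-\mu)\Big|<2\sigma\|g\|,\qquad0\ne g\in\A_\Omega.
\end{equation}
For a finite set $X$ and $y\in X$, let $K_y(X,\tau)$ be the least norm of a function $g\in\A_\tau$ with $g(y)=1$ and $g=0$ on $X\setminus\{y\}$. By the Hahn--Banach theorem, it is also the best constant in
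\begin{equation}\label{dual}
|c_y|\le K_y(X,\tau)\max_{|t|\le\tau}\Big|\sum_{x\in X}c_xe^{it\cdot x}\Big|,\qquad c\in\C^X.
\end{equation}
Put $K=\max_yK_y$. We call $X$ \emph{separated} if its points are at mutual distance at least $1$.

Since $\frac{d\log\tan(\tau/4)}{d\log\tau}=\frac{\tau/2}{\sin(\tau/2)}\le\frac\pi2$ on $(0,\pi]$, we have
\begin{equation}\label{shrink}
\cot\Big(\frac{(1-1/n)\tau}4\Big)^{n-1}\le e^{\pi/2}\cot\Big(\frac\tau4\Big)^{n-1},\qquad0<\tau\le\pi.
\end{equation}
We use the Ohsawa--Takegoshi theorem in the form of \cite{Ohsawa}, with the optimal constant of Guan and Zhou \cite{GZ}. The value of the constant affects only the numerical factors in Theorems \ref{numup} and \ref{suppup}.

\begin{lem}[\cite{Ohsawa,GZ}]\label{OT}
Let $\psi$ be plurisubharmonic on $\C^k$, and let $h$ be holomorphic on $\{z_k=0\}$. If the right-hand side below is finite, then $h$ has an entire extension with
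\[
\int_{\C^k}\frac{|h|^2e^{-2\psi}}{(1+|z_k|^2)^2}\le\pi\int_{\{z_k=0\}}|h|^2e^{-2\psi}.
\]
The integrals are with respect to Lebesgue measure. For $k=1$ the last one is the value at $0$.
\end{lem}

\subsection{Proof of Theorems \ref{numup} and \ref{suppup}}
\begin{prop}\label{int1}
If $X\subset\R$ is separated and has $n$ points, then $K(X,\tau)\le100\,n\cot(\tau/4)^{n-1}$ for $0<\tau\le\pi$.
\end{prop}

\begin{proof}
\textbf{Step 1.} By translation, it suffices to bound $K_0$ when $0\in X$. Put $\alpha=(1-1/n)\tau$ and $q=\tan(\alpha/4)$. Let $\lambda$ be the indicator function of the union of the intervals $[y-\frac12,y+\frac12]$, $y\in X\setminus\{0\}$. Take $\varphi$ from Lemma \ref{pot} and $E$ from Lemma \ref{E}, and set
\[
\psi(z)=\varphi(z)+\sum_{y\in X\setminus\{0\}}E(z-y).
\]
The Riesz measure of $\psi$ is $(\Lambda-\lambda)\,dt+\sum_{y\neq0}\delta_y\ge0$, so $\psi$ is subharmonic. The two lemmas give $\psi(0)\ge(n-1)\log q$ and $e^{\psi(z)}\le6e^{\alpha|\im z|}$.

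Let $R=2n/\tau$. Lemma \ref{OT}, in the variable $z/R$, gives an entire function $h$ with $h(0)=1$ and
\[
\int_\C|h|^2e^{-2\psi}(1+|z/R|^2)^{-2}\le\pi R^2q^{-(2n-2)}.
\]
Because $|z-y|^{-2}$ is not locally integrable, $h$ vanishes on $X\setminus\{0\}$.

\textbf{Step 2.} Put $g(z)=h(z)\big(\frac{\sin(z/R)}{z/R}\big)^2$. We have $(1+|z|^2)|\frac{\sin z}z|^2\le2e^{2|\im z|}$ and $\alpha+2/R=\tau$. Hence
\[
I:=\int_\C|g|^2e^{-2\tau|\im z|}\le144\pi R^2q^{-(2n-2)}.
\]
By the mean value inequality, $g$ has exponential type at most $\tau$ and belongs to $L^2(\R)$. So $g(x)=\int_{-\tau}^\tau G(t)e^{itx}dt$ by the Paley--Wiener theorem. Plancherel's formula on horizontal lines gives $I=2\pi\int|G(t)|^2\frac\tau{\tau^2-t^2}dt$. By the Cauchy--Schwarz inequality,
\[
\|g\|^2\le\frac{4\tau^2}3\cdot\frac I{2\pi}\le384\,n^2q^{-(2n-2)}.
\]
Now use \eqref{shrink} and $\sqrt{384}\,e^{\pi/2}<100$.
\end{proof}

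The next lemma passes from interpolation to resolution. It holds in any dimension and for complex amplitudes.

\begin{lem}\label{pencil}
Let $X=\{y_1,\dots,y_n\}$ satisfy $K(X,\tau)\le\Theta\cot(\tau/4)^{n-1}$ for $0<\tau\le\pi$. Let $\Omega\le2\pi$ and $q=\tan(\Omega/8)$, and let $\hat\mu$ be $\sigma$-admissible.
\begin{enumerate}
\item[(i)] If $2n\Theta^2\sigma/\mm\le q^{2n-2}$, then $\hat\mu$ has at least $n$ supports.
\item[(ii)] Suppose that $\hat\mu$ has $n$ supports and $r:=400n^3\Theta^2q^{-(2n-1)}\sigma/\mm\le\frac16$. Then for each $j$ and each unit vector $\theta$ there is $l$ with $|\theta\cdot(\hat y_l-y_j)|\le r$.
\end{enumerate}
\end{lem}

\begin{proof}
For $\tau\le\Omega/2$ choose $g_p\in\A_\tau$ with $g_p(y_j)=\delta_{pj}$ and $\|g_p\|\le K=K(X,\tau)$. Let $V_{lp}=g_p(\hat y_l)$, $A=\operatorname{diag}(a_j)$ and $\hat A=\operatorname{diag}(\hat a_l)$. We use the maximum row sum norm for matrices. Applying \eqref{test} to the products $g_pg_{p'}$ gives
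\[
V^\top\hat AV=A(I+E_0),\qquad\|E_0\|<\varepsilon:=2nK^2\sigma/\mm.
\]
For (i) take $\tau=\Omega/2$. Then $\varepsilon\le1$, so this matrix has rank $n$, and $V$ has at least $n$ rows.

For (ii) take $\tau=(1-1/n)\Omega/2$. By \eqref{shrink} and $e^\pi<25$, we have $\varepsilon\le rq/(8n^2)$. Let
\[
\phi(x)=1-\frac n\Omega\int_0^{\Omega/n}e^{it\theta\cdot(x-y_j)}dt,\qquad Z=\operatorname{diag}(\phi(y_p)),\qquad\hat Z=\operatorname{diag}(\phi(\hat y_l)).
\]
Then $\phi\in\A_{\Omega/n}$ and $\|\phi\|\le2$. Applying \eqref{test} to $\phi g_pg_{p'}$ gives $V^\top\hat A\hat ZV=A(Z+E_1)$ with $\|E_1\|\le2\varepsilon$. The square matrix $V$ is invertible, and
\[
V^{-1}\hat ZV=Z+\Delta,\qquad\Delta=(I+E_0)^{-1}(E_1-E_0Z),\qquad\|\Delta\|\le8\varepsilon.
\]
Consider the union of the discs of radius $8\varepsilon$ about the diagonal entries of $Z$. By Gershgorin's theorem, its component containing $Z_{jj}=0$ contains an eigenvalue of $Z+\Delta$. Thus $|\phi(\hat y_l)|\le16n\varepsilon\le2rq/n<\frac13$ for some $l$.

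With $u=\Omega\,\theta\cdot(x-y_j)/(2n)$ we have $|\phi(x)|=|e^{-iu}-\frac{\sin u}u|$. This is at least $|\sin u|\ge2|u|/\pi$ if $|u|\le\pi/2$, and at least $1-2/\pi>\frac13$ otherwise. Hence $|\theta\cdot(\hat y_l-y_j)|\le2\pi rq/\Omega\le r$, since $q\le\Omega/(2\pi)$.
\end{proof}

To prove Theorems \ref{numup} and \ref{suppup}, rescale so that the stated lower bound for $d_{\min}$, respectively $d$, equals $1$. Then $X$ is separated and $\Omega\le2\pi$. Apply Lemma \ref{pencil} with $\Theta=100n$, and note that $2n\Theta^2\le(30n)^3$ and $2400n^3\Theta^2\le(30n)^5$. In (ii), different $j$ give different $l$ because $r\le\frac16$. \qed

\subsection{Proof of Theorems \ref{numlow} and \ref{supplow}}
\begin{proof}
Rescale so that $d=1$. Put $\alpha=\Omega/2<\pi$, $q=\tan(\alpha/4)$, $y_j=j-\frac{n+1}2$ and $c=\lceil n/2\rceil$. Then $y_c\in\{-\frac12,0\}$.

\textbf{Step 1.} Let $F\in\A_\Omega$ satisfy $\|F\|\le1$ and $F(y_j)=F'(y_j)=0$ for all $j\ne c$. We claim that
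\begin{equation}\label{ext1}
|F(y_c)|\le e^4(n+1)^2q^{2n-2},
\end{equation}
and that, if $F$ also vanishes at a point $\xi\in(y_c,y_c+\frac12]$, then
\begin{equation}\label{ext2}
|F(y_c)|\le\tfrac32e^4(n+1)q^{2n-1}.
\end{equation}
Take $\varphi,U,b$ from Lemma \ref{pot}(4) with $L=n$. Then $b>n/2$, and $2b+1\le(n+1)/q$ because $\sin(\alpha/2)\ge q$. On $D=\C\setminus\{x\in\R:|x|\ge b\}$ define
\[
P(z)=\prod_{j\ne c}(z-y_j),\qquad J(z)=b+\sqrt{b^2-z^2},\qquad u=\log\Big|\frac F{P^2J^2}\Big|-2(\varphi-U),
\]
with the principal square root. The function $J$ has no zeros, $|J(z)|/|z|\to1$ at infinity, and $|J(x)|=|x|$ on $\partial D$. Since $\varphi-U$ is harmonic in $D$, the function $u$ is subharmonic. It is bounded above, because $|F(z)|\le e^{2\alpha|\im z|}$, $\varphi\ge\alpha|\im z|+n\log q$ and $U=n\log|z|+o(1)$ at infinity.

On $\partial D$ we have $\varphi=0$ and, by Lemma \ref{E},
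\[
\log|P(x)(x-y_c)|-U(x)=\sum_{j=1}^nE(x-y_j)\ge0.
\]
So $u\le2\log(1+\frac1{2b})$ on $\partial D$. The same bound holds in $D$ by the extended maximum principle.

Next, $(\varphi-U)(y_c)\le(\varphi-U)(0)=n\log(2eq/n)$. The inequality $r!\le e\,r^{r+1/2}e^{-r}$ gives, for either parity of $n$,
\[
|P(y_c)|=(c-1)!\,(n-c)!\le e^2\Big(\frac n{2e}\Big)^n.
\]
As $J(y_c)\le2b$, we obtain $|F(y_c)|\le(2b+1)^2e^4q^{2n}$. This proves \eqref{ext1}.

For \eqref{ext2}, apply the same argument to $u+\log|J/(z-\xi)|$. Since $|\xi|\le\frac12$, the added term is at most $\log\frac{2b}{2b-1}$ on $\partial D$. Therefore
\[
|F(y_c)|\le\frac{(2b+1)^2}{2(2b-1)}e^4q^{2n}\le\frac32(2b+1)e^4q^{2n},
\]
and \eqref{ext2} follows.

\textbf{Step 2.} Regard $C([-\Omega,\Omega];\C)$ as a real Banach space. Let $\mathcal C$ be the convex cone of the functions
\begin{equation}\label{cone}
f(\omega)=\sum_{j\ne c}(u_j+iv_j\omega)e^{iy_j\omega}+ae^{i(y_c+1/2)\omega},\qquad u_j,v_j\in\R,
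\end{equation}
where $a=0$ for Theorem \ref{numlow} and $a\ge0$ for Theorem \ref{supplow}. By the Hahn--Banach theorem, the distance from $e^{iy_c\omega}$ to $\mathcal C$ equals $\re\int e^{iy_c\omega}d\nu$ for a measure $\nu$ of total variation at most $1$ with $\re\int f\,d\nu\le0$ on $\mathcal C$.

The real function $F(x)=\re\int e^{ix\omega}d\nu(\omega)$ satisfies the hypotheses of Step 1. In the second case we also have $F(y_c+\frac12)\le0$. So if the distance $F(y_c)$ is positive, $F$ has a zero in $(y_c,y_c+\frac12]$. Since $e^4<55$ and $\frac32e^4<82$, the assumptions on $d$ show that the distance is less than $\sigma/\mm$ in both cases. Choose $f$ of the form \eqref{cone} with $\|f-e^{iy_c\omega}\|_\infty<\sigma/\mm$. In the second case we may assume $a>0$, after a small perturbation.

\textbf{Step 3.} For large $M$ put
\[
\mu=\mm\Big(\delta_{y_c}+M\sum_{j\ne c}\delta_{y_j}\Big),\qquad
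\hat\mu=\mm\Big(a\delta_{y_c+1/2}+\sum_{j\ne c}(M+u_j)\delta_{y_j+v_j/M}\Big).
\]
Both measures are positive and have the required supports. As $M\to\infty$, the difference $\F[\hat\mu]-\F[\mu]$ tends to $\mm(f-e^{iy_c\omega})$ uniformly on $[-\Omega,\Omega]$. Its norm is therefore less than $\sigma$ for large $M$.
\end{proof}

\section{Proofs of results in Section \ref{sk}}\label{pk}
Fix $k\ge2$. Let $d\theta$ be the rotation-invariant measure on the unit sphere, normalized by $\int|\theta\cdot x|\,d\theta=|x|$. For a finite set $X$ put
\[
\ell(X)=\min\Big(\#X-1,\ \int\diam(\theta\cdot X)\,d\theta\Big).
\]
Fix a Schwartz function $\chi\in\A_1$ with $\chi(0)=\|\chi\|=1$. By Plancherel's formula, every $g\in L^2(\R^k)$ with spectrum in the ball of radius $\tau$ satisfies
\begin{equation}\label{L2}
\|g\|\le C_k\tau^{k/2}\|g\|_{L^2}.
\end{equation}

\subsection{A weight that isolates a point along any line}
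\begin{lem}\label{main}
Let $0<\alpha<\pi$ and $0<\epsilon<1$. There are $C_1,R\ge1$ and $\delta\in(0,1)$, depending only on $k,\alpha,\epsilon$, with the following property. For each finite separated set $X$ there is a function $\Phi\ge(1+\epsilon)\ell(X)\log\tan(\alpha/4)$ on $X$ such that, for every $y\in X$ and every line $\mathcal L$ through $y$, some $g\in\A_{(1+\epsilon)\alpha+\epsilon}$ satisfies
\[
g(y)=e^{\Phi(y)},\qquad\|g\|\le C_1,\qquad\sum_{x\in X}|g(x)|e^{-\Phi(x)}\le C_1,\qquad{\sum_x}'|g(x)|e^{-\Phi(x)}\le\frac14.
\]
The last sum is over the $x\in X\setminus\{y\}$ with $|x-y|>R$ or $\dist(x,\mathcal L)\le\delta$.
\end{lem}

\begin{proof}
In this proof $C$ denotes constants that depend only on $k,\alpha,\epsilon$.

\textbf{Step 1.} Take a spanning tree of $X$ of minimal total length, and regard its edges $\mathsf e$ as segments. Let $\lambda_\theta(t)$ be the largest value of $1/|\mathsf e|$ over the edges with $t\in\theta\cdot\mathsf e$, and $0$ if there is no such edge. Then $0\le\lambda_\theta\le1$. Each edge contributes at most $1$ to $\iint\lambda_\theta\,dt\,d\theta$, and $\int\lambda_\theta\,dt\le\diam(\theta\cdot X)$. So the double integral is at most $\ell(X)$.

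Let $\varphi_\theta$ and $\Lambda_\theta$ be given by Lemma \ref{pot} for $\lambda_\theta$, and define
\[
\Phi(z)=(1+\epsilon)\int\varphi_\theta(\theta\cdot z)\,d\theta,\qquad z\in\C^k.
\]
This function is continuous and plurisubharmonic. By Lemma \ref{pot}(2), it has the stated lower bound and satisfies $\Phi(z)\le(1+\epsilon)\alpha|\im z|$. By Lemma \ref{pot}(3), for each $x\in\R^k$ there is $p_x\in\R^k$ with
\begin{equation}\label{affine}
\Phi(z)\le\Phi(x)+p_x\cdot\re(z-x)+C,\qquad|z-x|\le2.
\end{equation}

Consider the pseudometric
\[
\mathsf d(x,x')=\int\Big|\int_{\theta\cdot x}^{\theta\cdot x'}\Lambda_\theta(t)\,dt\Big|\,d\theta\le|x-x'|.
\]
Let $x\ne x'$ be points of $X$. By minimality, every edge on the tree path from $x$ to $x'$ has length at most $|x-x'|$. The projection of this path covers the interval between $\theta\cdot x$ and $\theta\cdot x'$, so $\Lambda_\theta\ge\lambda_\theta\ge1/|x-x'|$ there. Hence $\mathsf d(x,x')\ge1$.

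\textbf{Step 2.} Choose orthonormal coordinates in which $y=0$ and $\mathcal L=\R e_1$. Let $\delta\le\epsilon/4$. Write $\dots<t_{-1}<t_0=0<t_1<\cdots$ for the first coordinates of the points of $X$ within distance $\delta$ of $\mathcal L$. They are at least $\frac12$ apart.

The Riesz measure of $\phi(z)=\Phi(ze_1)$, $z\in\C$, lies on $\R$ and has density at most $2$. Its mass on $[t_i,t_{i+1}]$ is
\[
(1+\epsilon)\,\mathsf d(t_ie_1,t_{i+1}e_1)\ge(1+\epsilon)(1-2\delta)\ge1.
\]
For $i\ne0$, let $\nu_i$ be a part of this measure of mass $1$, carried by the gap adjacent to $t_i$ on the side of $0$. These gaps do not overlap. Therefore
\[
\psi=\phi+S,\qquad S(z)=\sum_{i\ne0}\Big(\log|1-z/t_i|-\int\log|1-z/t|\,d\nu_i(t)\Big),
\]
is subharmonic, and $\psi(0)=\Phi(0)$.

To bound $S$, put $Q(t)=\log^+|z-t|-\log^+|t|$. Then
\[
\log|1-z/t_i|\le Q(t_i)+\log^+\frac1{|t_i|},\qquad\log|1-z/t|\ge Q(t)-\log^+\frac1{|z-t|}.
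\]
So $S(z)$ is at most $2\log2+4$ plus the total variation of $Q$ on $\R$. On $|t|\le2|z|+2$ that variation is at most $C\log(2+|z|)$, and outside this interval $|Q'(t)|\le2|z|/t^2$. Thus $S(z)\le C\log(2+|z|)$.

\textbf{Step 3.} Lemma \ref{OT} with the weight $\psi$ gives an entire function $G$ on $\C$ with $G(0)=e^{\Phi(0)}$, with $G(t_i)=0$ for $i\ne0$, and with $\int|G|^2e^{-2\phi}(1+|z|^2)^{-C}\le C$. Apply Lemma \ref{OT} another $k-1$ times, with weights $\Phi+C\log(1+|z|^2)$. This extends $G$ to $\C^k$ with
\[
\int_{\C^k}|G|^2e^{-2\Phi}(1+|z|^2)^{-C}\le C.
\]
By the mean value inequality, $|G(z)|\le C(1+|z|)^Ce^{(1+\epsilon)\alpha|\im z|}$. By the Paley--Wiener--Schwartz theorem, the spectrum of $G$ lies in the ball of radius $(1+\epsilon)\alpha$.

For real $x$, consider $G(z)\exp(-\Phi(x)-p_x\cdot(z-x))$. By \eqref{affine} and the Cauchy estimates, this function and its gradient are at most $C(1+|x|)^C$ on $|z-x|\le\frac12$. Hence $g(x)=G(x)\chi(\epsilon x)$ satisfies
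\[
|g(x)|\le Ce^{\Phi(x)}(1+|x|)^{-k-1},\qquad x\in\R^k.
\]
The same bound holds with an extra factor $\delta$ if $x$ is within $\delta$ of a zero $t_ie_1$. Since $\Phi\le0$ on $\R^k$, \eqref{L2} gives $\|g\|\le C$. Since $X$ is separated, the two sums in the statement are at most $C$ and $C(\delta+1/R)$. The constants do not depend on $\delta$ or $R$, so it remains to take $\delta$ small and $R$ large.
\end{proof}

\subsection{A weight that removes non-collinear neighbours}
\begin{lem}\label{cheap}
Let $R\ge1$ and $\delta,\epsilon,\gamma\in(0,1)$, and let $n$ be large in terms of these and $k$. Let $X$ be separated, with $0\in X$ and $\#X\le n$. There is $\Psi:X\to\R$ with $\Psi(0)\ge-\epsilon n$ and the following property. For every $y\in X$ there are a line $\mathcal L$ through $y$ and $h\in\A_{2\epsilon}$ such that
\[
\|h\|\le e^{\epsilon n},\qquad h(y)=e^{\Psi(y)},\qquad|h|\le e^\Psi\text{ on }X,
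\]
and $|h(x)|\le\gamma e^{\Psi(x)}$ whenever $x\in X$, $|x-y|\le R$ and $\dist(x,\mathcal L)>\delta$.
\end{lem}

\begin{proof}
All estimates below are uniform in $X$. Put $\kappa=\min(\frac\delta{8R},k^{-1/2})$. A hyperplane $H=\{x:\theta_H\cdot x=s_H\}$, with $|\theta_H|=1$ and $s_H>0$, is given the \emph{cost} $1+\log^+(n/s_H)$. A \emph{neighbour} of $y\in X$ is a point $x\in X$ with $0<|x-y|\le R$. We say that $H$ \emph{cuts} $x$ from $y$ if $\dist(y,H)\le1$ and $|\theta_H\cdot(x-y)|\ge\kappa$.

Given a family of hyperplanes, call $y$ \emph{flat} if all its uncut neighbours lie within $\delta$ of one line through $y$. Call $y$ \emph{sparse} if
\[
\sum_{x\in X,\ 0<|x-y|\le\sqrt n}\frac1{|x-y|}\le\sqrt{\log n}.
\]

\textbf{Step 1.} We find a family $\mathcal H$ of total cost $o(n)$ for which every point of $X$ is flat or sparse. Let $r_n=n/\log^2n$.

First take the hyperplanes $x_i=j+\frac12$, where $1\le i\le k$, $j\in\mathbb Z$ and $|j|\le2r_n+1$. They cost $O(n/\log n)$, and they cut all neighbours from every $y$ with $|y|\le2r_n$.

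Next, independently for each $x\in X$ with $|x|\ge r_n$, add with probability $(\log n)^{-1/4}$ a hyperplane through $x$ with uniformly random normal. Such a hyperplane has expected cost $O(\log\log n)$, so the expected total is $o(n)$.

Let $|y|>2r_n$, and suppose that $y$ is not sparse. If $y$ is not flat, it has two uncut neighbours $y+v'$ and $y+v''$ with $|v'\wedge v''|>\delta$. There are $O(1)$ pairs of neighbours with this inequality; fix one. Let $x\in X$ satisfy $0<r=|x-y|\le\sqrt n$, so that $|x|\geq r_n$, and put $u=(x-y)/r$. Write $v_\perp$ for the component of $v$ orthogonal to $u$. Since $|v'\wedge v''|\le R(|v'_\perp|+|v''_\perp|)$, one vector $v\in\{v',v''\}$ has $|v_\perp|\ge4\kappa$. With probability at least $c/r$, where $c=c(k,R,\delta)>0$, a random normal satisfies
\[
|\theta\cdot u|\le\frac\kappa{Rr},\qquad|\theta\cdot v_\perp|\ge\frac{|v_\perp|}2.
\]
In that event the hyperplane through $x$ cuts $y+v$ from $y$. Since $y$ is not sparse, independence shows that $y$ fails to be flat with probability $O(\exp(-c(\log n)^{1/4}))$.

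For each such failure, add $k$ mutually orthogonal hyperplanes through $y$, each at distance $|y|/\sqrt k$ from $0$. They cut all neighbours from $y$ and cost $O(\log\log n)$. The expected total cost is still $o(n)$, so a suitable family $\mathcal H$ exists. In particular $\#\mathcal H=o(n)$.

\textbf{Step 2.} For $H\in\mathcal H$ put $\omega_H=1/\max(n,s_H)$ and
\[
F_H(x)=\big(\omega_H,\ \sin(\omega_H(\theta_H\cdot x-s_H))\big)\in\R^2.
\]
For an integer $p$ to be chosen, define
\[
e^{\Psi(x)}=\prod_{H\in\mathcal H}|F_H(x)|^p,\qquad h_0(x)=\prod_{H\in\mathcal H}\Big(\frac{F_H(x)\cdot F_H(y)}{|F_H(y)|}\Big)^p.
\]
Then $h_0(y)=e^{\Psi(y)}$ and $|h_0|\le e^\Psi$.

Suppose that $H$ cuts $x$ from $y$, and write $F_H=\omega_H(1,\xi)$. Then $|\xi(x)|,|\xi(y)|\le R+1$, and $|\xi(x)-\xi(y)|\ge\kappa/2$ once $n\ge R+1$. So the sine of the angle between $F_H(x)$ and $F_H(y)$ is at least $\kappa/(2+2(R+1)^2)$. We can therefore fix $p$, independently of $n$, so that $|h_0(x)|\le\gamma e^{\Psi(x)}$ for every cut neighbour $x$.

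The number $-\log|F_H(0)|$ is at most the cost of $H$, so $\Psi(0)\ge-o(n)$. Moreover $h_0\in\A_{p\#\mathcal H/n}\subset\A_\epsilon$ and $\|h_0\|\le2^{p\#\mathcal H}=e^{o(n)}$. If $y$ is flat, we take $h=h_0$.

\textbf{Step 3.} Let $y$ be sparse, and let $v$ range over the nonzero vectors of $X-y$. Put $N(r)=\sum_{|v|\le r}\log(2r/|v|)$. Then
\[
\int_{n^{1/4}}^{n^{1/2}}\frac{N(r)}{r^2}\,dr\le(1+\log2)\sum_{|v|\le\sqrt n}\frac1{|v|}\le2\sqrt{\log n}.
\]
So $N(r)\le8r/\sqrt{\log n}$ for some $r\in[n^{1/4},n^{1/2}]$. Choose $C_\chi$ with $|\chi(x)|\le C_\chi/|x|$, put $m=\lfloor\epsilon r/(eC_\chi)\rfloor$, and define
\[
h_1(y+x)=\chi(\epsilon x/m)^m\prod_{|v|\le r}\Big(1-\frac{x\cdot v}{|v|^2}\Big).
\]
The product has at most $2N(r)=o(m)$ factors, and its modulus is at most $e^{N(r)}\max(1,|x|/r)^{2N(r)}$. For $|x|\ge r$ the first factor has modulus at most $e^{-m}(r/|x|)^m$. Hence $|h_1(y+x)|\le(r/|x|)^k$ for $|x|\ge r$, and $|h_1|\le e^{N(r)}$ everywhere. By \eqref{L2}, $h_1\in\A_\epsilon$ and $\|h_1\|=e^{o(n)}$.

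Also $h_1(y)=1$, $|h_1|\le1$ on $X$, and $h_1$ vanishes at every neighbour of $y$. So $h=h_0h_1$ has the required properties for any line $\mathcal L$.
\end{proof}

\subsection{Interpolation in a fixed band}
\begin{prop}\label{fixed}
Let $0<\tau\le\pi$ and $\eta>0$. For $n\ge n_0(k,\tau,\eta)$, every separated set $X$ with $\#X\le n$ satisfies $K(X,\tau)\le e^{\eta n}\cot(\tau/4)^{\ell(X)}$.
\end{prop}

\begin{proof}
Choose $\alpha<\tau$ and $0<\epsilon<\min(1,\eta/8)$ with
\[
(1+\epsilon)\alpha+3\epsilon\le\tau,\qquad(1+\epsilon)\log\cot(\alpha/4)\le\log\cot(\tau/4)+\eta/2.
\]
By translation, it suffices to bound $K_0$ when $0\in X$. Apply Lemma \ref{main}, and then Lemma \ref{cheap} with $\gamma=1/(4C_1)$. Given $c\in\C^X$, let $y$ maximize $|c_x|e^{\Phi(x)+\Psi(x)}$ over $X$, and call the maximum $M$. Take $\mathcal L$ and $h$ from Lemma \ref{cheap}, and take $g$ from Lemma \ref{main} for this line. Then $gh\in\A_\tau$, $\|gh\|\le C_1e^{\epsilon n}$, and
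\[
\Big|\sum_xc_xg(x)h(x)\Big|\ge M\Big(1-\frac14-C_1\gamma\Big)=\frac M2\ge\frac{|c_0|}2e^{-\epsilon n}\tan(\alpha/4)^{(1+\epsilon)\ell(X)}.
\]
By \eqref{dual}, $K_0(X,\tau)\le2C_1e^{2\epsilon n+\eta n/2}\cot(\tau/4)^{\ell(X)}$. This gives the claim for large $n$.
\end{proof}

\subsection{Uniformity at low noise}
In Proposition \ref{fixed} the threshold $n_0$ depends on $\tau$. We now remove this dependence. Tur\'an's lemma (see \cite{Nazarov}) states that there is an absolute constant $C_0\ge1$ such that every sum $f(t)=\sum_{j=1}^Nc_je^{i\lambda_jt}$ with real $\lambda_j$ satisfies
\[
\max_{|t|\le\tau_0}|f|\le(C_0\tau_0/\tau)^{N-1}\max_{|t|\le\tau}|f|,\qquad0<\tau\le\tau_0.
\]
Applying it on lines through the origin and using \eqref{dual}, we get
\begin{equation}\label{turan}
K_y(X,\tau)\le(C_0\tau_0/\tau)^{\#X-1}K_y(X,\tau_0).
\end{equation}

\begin{prop}\label{unif}
Let $\eta>0$ and $n\ge n_0(k,\eta)$. Every separated set $X$ with $n$ points satisfies $K(X,\tau)\le e^{\eta n}\cot(\tau/4)^{n-1}$ for all $0<\tau\le\pi$.
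\end{prop}

\begin{proof}
The quantity $K(X,\tau)$ is nonincreasing in $\tau$. On an interval $[\tau_0,\pi]$ the claim therefore follows by applying Proposition \ref{fixed} at finitely many points. Since $\tau\cot(\tau/4)\to4$ as $\tau\to0$, it suffices to find $\tau_0=\tau_0(k,\eta)$ such that, for $0\in X$ and large $n$,
\begin{equation}\label{goal}
K_0(X,\tau)\le e^{\eta n/2}(4/\tau)^{n-1},\qquad0<\tau\le\tau_0.
\end{equation}
Let $0<\gamma<\frac1{10}$, and put $M(r)=\#\{x\in X:0<|x|\le r\}$.

\textbf{Step 1.} Suppose that $M(r)\le2r+\gamma n$ for all $r\ge\gamma n$, and let $\tau\le\gamma$. The set $X'=\{x\in X:|x|\le\gamma n\}$ has $M+1$ points, with $M\le3\gamma n$. Proposition \ref{fixed} at $\tau=1$, together with \eqref{turan}, gives
\[
K_0(X',\gamma\tau)\le e^{\gamma n}\Big(\frac{4C_0}{\gamma\tau}\Big)^M.
\]
There are $N=n-1-M$ other points. The $i$-th nearest of them is at distance at least $n\,a(i/n)$ from $0$, where $a(t)=\max(\gamma,\frac{t-\gamma}2)\le1$. So the polynomial $P(x)=\prod_{v\in X\setminus X'}(1-x\cdot v/|v|^2)$ satisfies
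\[
|P(x)|\le e^{nI(\gamma)}(1+|x|/n)^N,\qquad I(\gamma)=-\int_0^1\log a(t)\,dt.
\]
Since $a(t)\ge t/3$, dominated convergence gives $I(\gamma)\to\log(2e)$ as $\gamma\to0$.

Let $\nu=n+k$ and $\tau'=(1-\gamma)\tau$. With $J_\nu$ the Bessel function, put
\[
B(x)=\nu!\Big(\frac2{\tau'|x|}\Big)^\nu J_\nu(\tau'|x|).
\]
This is the Fourier transform of the probability density proportional to $(\tau'^2-|t|^2)_+^{\nu-k/2}$. As $|J_\nu|\le1$, we have $|B(x)|\le\min(1,x_0/|x|)^\nu$, where $x_0=2(\nu!)^{1/\nu}/\tau'$. Hence
\[
|P(x)B(x)|\le e^{nI(\gamma)}(1+x_0/n)^N\min(1,x_0/|x|)^k.
\]
By Stirling's formula and $\tau\le\gamma$, we have $1+x_0/n\le(1+3\gamma)\frac2{e\tau}$ once $n$ is large in terms of $k$ and $\gamma$. Estimate $\|PB\|$ by \eqref{L2}, and multiply $PB$ by the interpolant for $X'$. This gives
\[
K_0(X,\tau)\le C_kn^{k/2}\Big[e^{\gamma+I(\gamma)}(1+3\gamma)\Big(\frac{2eC_0}\gamma\Big)^{3\gamma}\Big]^n\Big(\frac2{e\tau}\Big)^{n-1}.
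\]
The bracket tends to $2e$ as $\gamma\to0$. Fix $\gamma$ so that it is at most $2e^{1+\eta/4}$. Then \eqref{goal} holds for large $n$ and all $\tau\le\gamma$.

\textbf{Step 2.} Suppose instead that $M:=M(r)>2r+\gamma n$ for some $r\ge\gamma n$. Then $r<n/2$. Define $\beta\le\gamma/4$ by $2\beta\int d\theta=\gamma/2$. Among the points of $X$ with $|x|\le r$, choose a maximal family of disjoint pairs $\{x,x'\}$ with $|x\wedge x'|\ge\beta^2n^2$. Let $p$ be the number of pairs, and let $X'\ni0$ be the set of unpaired points in this ball.

All points of $X'$ lie within $\beta n$ of one line through $0$. This is clear if they all have length at most $\beta n$. Otherwise take the line through a longest one and use maximality. Hence $\int\diam(\theta\cdot X')\,d\theta\le2r+\gamma n/2<M-\gamma n/2$. Also $\#X'-1=M-2p$. Averaging the two bounds gives
\[
\ell(X')\le M-p-\gamma n/4.
\]

The line through a chosen pair is at distance $|x\wedge x'|/|x-x'|\ge\beta^2n$ from $0$. So each pair, and each point with $|x|>r$, lies in a hyperplane $\theta\cdot x=s$ with $s\ge\beta^2n$. For $\tau_0\le\gamma$ and each of these $p+n-1-M$ hyperplanes, consider
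\[
\frac{\sin(\omega(s-\theta\cdot x))}{\sin(\omega s)},\qquad\omega=\frac{\beta^2\tau_0}{2s}\le\frac{\tau_0}{2n}.
\]
This function equals $1$ at $0$, vanishes on the hyperplane, and has norm at most $4/(\beta^2\tau_0)$. By Proposition \ref{fixed}, $K(X',\tau_0/2)\le e^n(8/\tau_0)^{\ell(X')}$ for $n\ge n_0(k,\tau_0)$. Multiplying the interpolant for $X'$ by all these functions gives
\[
K_0(X,\tau_0)\le(8e/\beta^2)^n\tau_0^{-(n-1)+\gamma n/4}.
\]
By \eqref{turan}, $K_0(X,\tau)\le(8eC_0\beta^{-2}\tau_0^{\gamma/4})^n\tau^{-(n-1)}$ for $\tau\le\tau_0$. Fix $\tau_0$ so small that $8eC_0\beta^{-2}\tau_0^{\gamma/4}\le1$. Then \eqref{goal} holds in this case too.
\end{proof}

\subsection{Proof of Theorem \ref{high}}
\begin{proof}
Rescale so that $d=1$. By Proposition \ref{unif}, Lemma \ref{pencil} applies with $\Theta=(1+\eta)^{n/2}$ when $n$ is large. In (i) we have $q^{2n-2}\ge(1+\eta)^{2n-2}\sigma/\mm\ge2n\Theta^2\sigma/\mm$ for large $n$, and the claim follows.

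In (ii), the number $r$ of Lemma \ref{pencil} is at most $400n^3(1+\eta)^{1-n}$. Fix $j$. For a fixed $v\neq0$ and a random unit vector $\theta$, the event $|\theta\cdot v|<t|v|$ has probability at most $C_kt$. Hence some $\theta$ satisfies $|\theta\cdot(\hat y_l-y_j)|\ge|\hat y_l-y_j|/(2C_kn)$ for all $l$. Lemma \ref{pencil} then gives an index $l$ with $|\hat y_l-y_j|\le2C_knr$, which is less than $\frac12$ for large $n$. Different $j$ give different $l$, because the sources are separated.
\end{proof}

\appendix
\section{Auxiliary lemmas}\label{app}
The Riesz measure of a subharmonic function $\varphi$ on $\C$ is $\frac1{2\pi}\Delta\varphi$.

\begin{lem}\label{pot}
Let $0<\alpha<\pi$ and $q=\tan(\alpha/4)$. Let $\lambda:\R\to[0,1]$ be a compactly supported step function, and put $L=\int\lambda$. There is a continuous subharmonic function $\varphi$ on $\C$, depending measurably on $\lambda$, with the following properties.
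\begin{enumerate}
\item[(1)] Its Riesz measure is $\Lambda(t)\,dt$ on $\R$, with $\lambda\le\Lambda\le1$ almost everywhere.
\item[(2)] $L\log q\le\varphi(z)-\alpha|\im z|\le0$ for all $z$.
\item[(3)] For each $x\in\R$ there is a real $p_x$, with $|p_x|\le L\log(1/q)$, such that $\varphi(z)\le\varphi(x)+p_x\re(z-x)+C$ for $|z-x|\le2$. Here $C$ is absolute.
\item[(4)] Let $\lambda$ be the indicator function of $[-\frac L2,\frac L2]$, and put $b=\frac L{2\sin(\alpha/2)}$ and $U(z)=\int\log|z-t|\lambda(t)\,dt$. Then $\Lambda=\lambda$ on $(-b,b)$, $\varphi(x)=0$ for real $|x|\ge b$, and $\varphi(0)=L\log q$. The maximum of $\varphi-U$ on $[-\frac L2,\frac L2]$ is attained at $0$.
\end{enumerate}
\end{lem}

\begin{proof}
If $L=0$, take $\varphi=\alpha|\im z|$. Let $L>0$, and put $c=\cos(\alpha/2)$ and $s=\sin(\alpha/2)$. The map $\beta\mapsto\cos(\beta/2)$ sends the strip $\Sigma=\{0<\re\beta<\pi\}$ conformally onto the right half-plane slit along $[1,\infty)$. Multiplication by $c$ maps this region into itself. So the equation
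\[
\cos(W(\beta)/2)=c\cos(\beta/2)
\]
defines a holomorphic map $W:\Sigma\to\Sigma$, and $W(\beta)=\alpha+O(\beta^2)$ as $\beta\to0$. For $\im z>0$ put
\[
\beta(z)=i\int\frac{\lambda(t)}{z-t}\,dt\in\Sigma,\qquad w=W\circ\beta.
\]
Then $\re\beta$ is the Poisson integral of $\pi\lambda$, and $w=\alpha+O(|z|^{-2})$ at infinity.

\textbf{Step 1.} Write $\beta_0,w_0$ for these functions in the setting of (4). The map $\beta_0(z)=i\log\frac{z+L/2}{z-L/2}$ is conformal from the upper half-plane onto $\Sigma$. By scaling, we may compute with $L=2$. We have $w_0(-\bar z)=\overline{w_0(z)}$, and the boundary values for $x>0$ are
\begin{align*}
w_0&=\pi+iv,&\sinh(v/2)&=c\sinh(U'(x)/2)=\frac{cx}{\sqrt{1-x^2}},&&0<x<1,\\
w_0&=iv,&\cosh(v/2)&=\frac{cx}{\sqrt{x^2-1}},\quad v>0,&&1<x<1/s,
\end{align*}
while $w_0$ is real for $x>1/s$. The bounded harmonic function $\re(w_0-\beta_0)$ thus has nonnegative boundary values. Hence $\re W(\beta)\ge\re\beta$ on $\Sigma$.

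The function $\im w_0$ vanishes at infinity and has only logarithmic singularities, at $\pm1$. So it is the Poisson integral of its odd boundary function $v$. Integrating the lengths of the level sets $\{v>2u\}$ gives
\[
\int_0^\infty v\,dx=2\int_0^\infty\Big(\frac{\cosh u}{\sqrt{\sinh^2u+s^2}}-\frac{\sinh u}{\sqrt{\cosh^2u-s^2}}\Big)du=2\operatorname{arcosh}\frac1s=2\log\frac1q.
\]
For general $L$ we conclude that $\im w_0=u_+-u_-$, where $u_\pm$ are Poisson integrals of nonnegative compactly supported functions of mass $A=L\log(1/q)$.

\textbf{Step 2.} For general $\lambda$, the function $\zeta=\beta_0^{-1}\circ\beta=\frac{iL}2\cot(\beta/2)$ maps the upper half-plane into itself, and $\zeta(z)/z\to1$ at infinity. We have $w=w_0\circ\zeta$. The positive harmonic functions $u_\pm\circ\zeta$ satisfy $\pi y\,u_\pm(\zeta(iy))\to A$ as $y\to\infty$. By the Herglotz representation, they are Poisson integrals of measures of mass $A$. Consequently
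\begin{equation}\label{osc}
\Big|\int_x^{x'}\im w(t+iy)\,dt\Big|\le A\quad(x,x'\in\R,\ y>0),\qquad|\im w(x+i)|\le A.
\end{equation}

Let $\varphi$ be the imaginary part of a primitive of $w$. Then $\partial_x\varphi=\im w$ and $\partial_y\varphi=\re w\in(0,\pi)$, so $\varphi$ extends continuously to $\R$. Extend it to $\C$ by $\varphi(\bar z)=\varphi(z)$. Its Riesz measure has density $\Lambda=\re w(t+i0)/\pi$ on $\R$. Since $\re w\ge\re\beta$, this proves (1).

By \eqref{osc}, the oscillation of $\varphi$ on $\R$ is at most $A$. Normalize by $\sup_\R\varphi=0$. The function $\varphi-\alpha\im z$ is harmonic in the upper half-plane, and it is bounded because $w-\alpha=O(|z|^{-2})$. The maximum principle gives (2).

Since $0<\re w<\pi$, the derivative $w'$ is bounded by an absolute constant on the line $\im z=1$. Also $|\varphi(z)-\varphi(\re z+i)|\le\pi$ for $|\im z|\le2$. Taylor's formula on that line gives (3), with $p_x=\im w(x+i)$.

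In the setting of (4), $\varphi'=v$ on $\R$. This function is odd, positive on $(0,b)$ with integral $A$, and zero beyond $b$. Moreover $v\le U'$ on $(0,L/2)$. Together with the boundary values of $\re w_0$, this gives (4). All objects are given by explicit formulas, so they depend measurably on $\lambda$.
\end{proof}

\begin{lem}\label{E}
Let $E(z)=\log|z|-\int_{-1/2}^{1/2}\log|z-t|\,dt$. Then $E(x)\ge0$ for real $|x|\ge\frac12$. For every finite separated set $X\subset\R$ we have $\sum_{y\in X}E(z-y)\le\log6$ on $\C$.
\end{lem}

\begin{proof}
For real $|x|\ge\frac12$, expanding the logarithm gives
\[
0\le E(x)=\sum_{m\ge1}\frac{(2x)^{-2m}}{2m(2m+1)}\le\frac{1-\log2}{(2x)^2}.
\]
For $|x|<\frac12$ the integral is at least its value $-1-\log2$ at $0$, so $E(x)\le1$. At a real point, the sum is therefore at most
\[
1+2(1-\log2)\sum_{i\ge0}(2i+1)^{-2}<1.76<\log6.
\]
Off the real axis the sum is harmonic, and it tends to $0$ at infinity. The maximum principle completes the proof.
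\end{proof}

\end{document}
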